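\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,algorithm,algorithmic}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\bary}{bar}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\begin{document}

\title{A Curvature-free, Nearly Optimal Proximal Primal-dual Algorithm on Hadamard Manifolds and Hadamard Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study the minimization of a geodesically convex Lipschitz function under $m$ constraints of the same kind, by proximal steps on the Lagrangian. Wang, Zhu, Ma and Qi bounded the objective error after $T$ steps on a Hadamard manifold by $O(\log T/\sqrt T)$. We bound both the objective error and the constraint violation by $T^{-3/2}$ times a polynomial in $\log m$ and $\log T$. The exponent is optimal for deterministic methods. The bound depends on neither curvature nor dimension, and it holds in every Hadamard space, where there may be no linear tangent spaces. The main tool is a smoothed barycenter whose Jensen gap measures how far a convex function is from a linear function on an auxiliary Hilbert space. On manifolds of dimension $D$ we also reach accuracy $\varepsilon$ with $O(D^2\log^2(mD/\varepsilon))$ expected steps, again for arbitrary nonpositive curvature. Both results apply to a metric learning problem.
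\end{abstract}

\section{Introduction}
Positive definite matrices, hyperbolic embeddings and phylogenetic trees live in spaces of nonpositive curvature. Learning problems on these spaces often have one constraint for each sample or pair of samples, so projecting onto the feasible set is expensive. Primal-dual methods avoid the projection by working with weighted sums of the constraints.

We consider the problem
\begin{equation}\label{P}
\min_{x\in X} f(x)\quad\text{subject to}\quad h(x)=(h_1(x),\dots,h_m(x))\preceq0,
\end{equation}
where $f$ and the $h_k$ are geodesically convex on a Hadamard space $X$, such as a closed convex subset of a Hadamard manifold. The space is known, and the functions are accessed by \emph{calls}. A call evaluates $f$ and $h$ either at a chosen point or at the point
\begin{equation}\label{call}
\arg\min_{x\in X}\Big\{f(x)+\langle\lambda,h(x)\rangle+\frac1{2\eta}d^2(z,x)\Big\},
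\end{equation}
which it also returns, for chosen $z\in X$, $\lambda\in\R^m_+$ and $\eta>0$. We ask how many calls are needed, and whether curvature makes the number grow.

\subsection{Previous Works}
Khuzani and Li \cite{KL} analyzed a Riemannian primal-dual gradient method, with a rate that depends on a lower curvature bound. Wang, Zhu, Ma and Qi \cite{W} used one call (\ref{call}) per iteration. Assuming a saddle point and $|h_k|\le G$, they proved
\[
\min_{t<T} f(x_{t+1})-f(x_*)\le\frac{\frac12d^2(x_*,x_0)+2mG^2\sum_{t<T}\eta_t^2}{\sum_{t<T}\eta_t},
\]
and deduced the rate $O(\log T/\sqrt T)$. Their theorem does not bound the constraint violation.

The rate $O(1/T)$ is known for nonlinear constraints in Euclidean space \cite{YN,HA} and for smooth convex-concave problems on manifolds \cite{ZZS,RMP}. He \cite{He} obtains $O(1/T^2)$ in Euclidean space, but with a stronger subproblem that contains a growing quadratic penalty on the constraints.

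The closest result is due to Karmarkar, O'Carroll and Sidford \cite{KOS}. They solve bilinear games between a Euclidean ball and a simplex with $\tilde O(\varepsilon^{-2/3})$ matrix-vector products, matching a lower bound of Kornowski and Shamir \cite{KS}. This corresponds to affine constraints in flat space. Their method learns a model of a fixed matrix. There is no such matrix in (\ref{P}), and on a curved space all affine functions may be constant. Moreover, with a gradient oracle the cost of convex optimization provably grows with curvature \cite{CB}.

\subsection{Our Contributions}
Theorem 1 and Corollary 1 give the rate $\tilde O(T^{-3/2})$ for the objective and all constraints, in every Hadamard space. They need no smoothness, saddle point, constraint qualification or local compactness. Theorem 2 shows that in finite dimension the number of calls is polylogarithmic in both $m$ and $1/\varepsilon$, uniformly in the curvature.

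The geometric core of Theorem 1 is Lemma 3. It is a quantitative relative of the theorem of Lytchak and Schroeder \cite{LS} that affine Lipschitz functions on a Hadamard space factor through a Hilbert space. Our dual update draws on the cutting-plane method of Atkinson and Vaidya \cite{AV}, on the freezing of variables in discrepancy theory \cite{LM}, and on the use of several learning rates at once \cite{EK}. The primal step resembles a ball oracle \cite{Ball} with the serious and null steps of bundle methods. Theorem 2 applies Clarkson's sampling argument \cite{Cl} to sparse combinations of constraints.

\section{Notation and Preliminaries}
A Hadamard space is a complete CAT(0) metric space $(X,d)$. Convexity always means geodesic convexity. We use the following facts for bounded $X$ and continuous convex $F$. The first three can be found in \cite{Ba,St}.

\textbf{(F1)} The function $F+\frac12d^2(z,\cdot)$ has a unique minimizer $x=\prox_F(z)$, and for all $y\in X$,
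\[
2\big(F(x)-F(y)\big)\le d^2(y,z)-d^2(y,x)-d^2(x,z).
\]

\textbf{(F2)} A compactly supported probability measure $\pi$ has a unique barycenter $\bary\pi$, the minimizer of $\int d^2(\cdot,x)\,d\pi(x)$. Jensen's inequality $F(\bary\pi)\le\int F\,d\pi$ holds, and $\bary$ is $1$-Lipschitz for the Wasserstein distance $W_1$. For a positive measure of mass $|\pi|$, we write $\bary\pi$ for $\bary(\pi/|\pi|)$.

\textbf{(F3)} In any quadrilateral, the sum of the two squared diagonals is at most the sum of the four squared sides.

\textbf{(F4)} (Kirchheim \cite{Ki}.) Let $b$ be a Lipschitz map from a Euclidean cube to a metric space. For almost every $\zeta$ there is a seminorm $\|\cdot\|_\zeta$ such that $d(b(\zeta+u),b(\zeta+v))=\|u-v\|_\zeta+o(\|u\|+\|v\|)$.

The Frobenius and nuclear norms of a matrix are $\|\cdot\|_F$ and $\|\cdot\|_*$. With $f_*$ the optimal value of (\ref{P}), put
\[
\err(x)=\max\{f(x)-f_*,\,h_1(x),\dots,h_m(x)\}.
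\]

\section{The Algorithm}
We describe the method after rescaling, so that $X$ has diameter at most $1$ and all functions are $1$-Lipschitz. Fix $x_0\in X$. Constraints with $h_k(x_0)<-1$ hold everywhere and are discarded. For a level $\tau$ with $|\tau-f(x_0)|\le1$, put $g_0=f-\tau$ and $g_k=h_k$ for $k\ge1$. When (\ref{P}) is feasible, $|g_k|\le2$ for all $k$. Algorithm 1 either nearly solves $g\preceq0$ or rejects $\tau$.

Choose $N=2^H$ with an integer $H\ge2$, and set
\begin{gather*}
\mathcal I=\{0,\dots,m\}\times\{0,\dots,2H\},\quad \Lambda=\ln(3|\mathcal I|),\quad \ell=2^{14}H,\quad n=N\ell,\\
r=\frac3{\sqrt N},\quad K=\Lambda^2\ell^5,\quad a=\frac{\Lambda}{Kr},\quad \delta=\frac1{96},\quad \kappa=\frac{\delta n}{2|\mathcal I|}.
\end{gather*}
Note that
\begin{equation}\label{an}
an=\frac{N}{\Lambda\ell^4r}=\frac{N^{3/2}}{3\Lambda\ell^4}.
\end{equation}

The method runs for $N$ epochs and collects at most $\ell$ points in each. We call these points $x_1,x_2,\dots$ \emph{cuts}. Cut $t$ has a weight $a_t\in(0,a]$, a column $u_t\in\R^{\mathcal I}$ and a coefficient $q_t\in[-1,1]$. We keep a set $A$ of active cuts and a positive vector $w\in\R^{\mathcal I}$, and define
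\[
y=\sum_t(2+q_t)u_t,\qquad
\Phi=\kappa\sum_{j\in\mathcal I}\Big(w_j+\frac{e^{2y_j}}{w_j}\Big)+\sum_{t\in A}q_t^2 .
\]
We also keep counters $J_0,\dots,J_m$, which change only between epochs. Row $(k,i)\in\mathcal I$ represents the function $2^{-i}g_k$. It is \emph{live} while $J_k\le2^{i+1}\Lambda H$. There are four operations.

\emph{Centering.} Minimize $\Phi$ over $(q_t)_{t\in A}\in[-1,1]^A$ and over all vectors $w$ that dominate the current one. This convex problem has a solution, because $\Phi$ is coercive in $w$. Remove from $A$ every $t$ with $|q_t|>1/2$, keeping its coefficient fixed from then on. Repeat until nothing is removed. Then put $\mu_j=2\kappa e^{2y_j}/w_j$.

\emph{Proximal step from $z$.} Let
\[
F=\|\mu\|_1^{-1}\sum_{(k,i)\text{ live}}\mu_{k,i}2^{-i}g_k .
\]
This function is convex and $1$-Lipschitz. Call $\eta\in\{r,2r,4r,\dots,Nr\}$ short if $d(\prox_{\eta F}(z),z)\le r$. By (F1) with $y=z$, the value $\eta=r$ is short. Find by bisection a short $\eta$ such that either $\eta=Nr$ or $2\eta$ is not short. Return $x=\prox_{\eta F}(z)$.

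\emph{Insertion of a cut $x_t$.} Let $v_{k,i}=2^{-i}g_k(x_t)$ on live rows and $v_{k,i}=0$ on the others. Define
\begin{equation}\label{Gamma}
\Gamma(\alpha)=\min_{c\in\R^A}\Big\{\|c\|^2+3\kappa\sum_jw_j\big(e^{\xi_j^2}-1\big)\Big\},
\qquad \xi=2\alpha v+\sum_{s\in A}c_su_s .
\end{equation}
The function $\Gamma$ is finite and convex on $\R$, hence continuous, and $\Gamma(0)=0$. Let $a_t$ be the largest $\alpha\in(0,a]$ with $\Gamma(\alpha)\le\delta$, and let $c,\xi$ attain $\Gamma(a_t)$. Set $u_t=a_tv$ and $q_t=0$. Replace $q_s$ by $q_s+c_s$ for $s\in A$, and $w_j$ by $w_je^{\xi_j^2}$. If $a_t<a$, add $t$ to $A$.

\emph{Smoothed barycenter of a block.} A \emph{block} $B$ is a dyadic interval of epochs of length $1,2,\dots,N/2$. We write $t\in B$ if cut $t$ was made in one of these epochs, so each cut lies in exactly $H$ blocks. Blocks without cuts are ignored. Choose in each nonempty epoch a cut of largest weight. Let $p(t)$ be the epoch of $t$, and let $t'$ be the cut chosen in that epoch.

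Take independent random variables $\beta_p\in\{0,1\}$ with mean $1/K$ and $\zeta_t$ uniform on $[-1,1]$. With $[x]$ the unit mass at $x$, put
\begin{equation}\label{pi}
\pi=K\sum_{t\in B}\beta_{p(t)}a_t\Big([x_t]+\frac{\zeta_t}{\ell}\big([x_t]-[x_{t'}]\big)\Big).
\end{equation}
This measure is nonnegative, since $a_t\le a_{t'}$ and an epoch has at most $\ell$ cuts. Its mass does not depend on $\zeta$. Let $b=\bary\pi$, with $b=x_0$ if $\pi=0$. Define
\[
a_B=\sum_{t\in B}a_t,\qquad b_B=\bary\E\big(|\pi|\,[b]\big),\qquad
J_k(B)=\sum_{t\in B}a_tg_k(x_t)-a_Bg_k(b_B).
\]
The point $b_B$ is deterministic and depends only on the cuts and their weights. One call at $b_B$ gives all the gaps $J_k(B)$.

\begin{algorithm}[ht]
\caption{Proximal Primal-dual Test of a Level $\tau$}
\begin{algorithmic}[1]
\STATE Set $z=x_0$, $A=\emptyset$, all $w_j=1$ and all $J_k=0$.
\FOR{epochs $p=1,\dots,N$}
\REPEAT
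\STATE Center, then take a proximal step from $z$ to get $F$ and $x$.
\STATE If $F(x)\le1/(6an)$, insert $x$ as the next cut. Otherwise \emph{move}: set $z=x$.
\UNTIL{this epoch contains $\ell$ cuts or a move}
\STATE For each block $B$ ending at $p$ and each $k$, add $J_k(B)$ to $J_k$.
\ENDFOR
\STATE If there were more than $N/2$ moves, reject $\tau$. Otherwise return
\[
\hat x=\bary\Big(\sum_t(1+q_t)a_t[x_t]+\frac1H\sum_Ba_B[b_B]\Big).
\]
\end{algorithmic}
\end{algorithm}

The \emph{full method} starts with $\tau_\pm=f(x_0)\pm1$ and tests $\tau_+$. It then tests the midpoint of $[\tau_-,\tau_+]$ a total of $2H$ times. A rejected midpoint replaces $\tau_-$, and any other replaces $\tau_+$. The output is the last point returned.

\textbf{Assumption 1}. $X$ is a Hadamard space of diameter at most $R$. The functions $f,h_1,\dots,h_m$ are convex and $C$-Lipschitz on $X$, and (\ref{P}) has a solution $x_*$.

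This contains the setting of \cite{W}, read as a compact convex subset of a Hadamard manifold, as the proof there requires.

\textbf{Theorem 1}. Under Assumption 1, the full method makes $O(NH^2\log H)$ calls, and its output satisfies
\[
\err(\hat x)\le\frac{7\Lambda^2\ell^4\,CR}{N^{3/2}} .
\]

The proof is in Appendix A. In terms of the number of calls, it gives the following.

\textbf{Corollary 1}. (Non-asymptotic Convergence) Under Assumption 1, for every $T\ge2$ a deterministic method with at most $T$ calls finds $\hat x$ with
\[
\err(\hat x)\le\varepsilon_T=O\Big(\frac{CR\,\log^2(2m)\log^8T}{T^{3/2}}\Big),
\]
where the implied constant is absolute. If a point $\bar x$ with $\max_kh_k(\bar x)\le-\gamma<0$ is known, one also obtains a feasible point with objective error at most $(1+CR/\gamma)\varepsilon_T$. No deterministic method has such a bound on $\err$ with an exponent larger than $3/2$, whatever the powers of the logarithms.

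The proof is in Appendix B. Its last assertion is a direct consequence of \cite{KS}, whose examples have dimension growing with $T$. In fixed dimension much more is possible.

\textbf{Theorem 2}. Let Assumption 1 hold, with $X$ a closed convex subset of a Hadamard manifold of dimension $D$. For $0<\varepsilon\le1/2$, a randomized method returns a point with $\err\le3\varepsilon CR$ after an expected number
\[
O\big(D^2\log(mD/\varepsilon)\log(D/\varepsilon)\big)
\]
of calls. The implied constant is absolute.

The method and the proof are in Appendix C.

\section{Application in Metric Learning}
Give the positive definite matrices the affine-invariant metric, and let $X$ be the closed ball of radius $R/2$ about a reference matrix $\mathbf W_0$. In the model of \cite{W}, the difference $\mathbf v\ne0$ of two samples must satisfy $\mathbf v^\top\mathbf W\mathbf v\le u$ if they are similar, and $\mathbf v^\top\mathbf W\mathbf v\ge l$ otherwise. The second condition is not geodesically convex in general. Following the use of $\mathbf W^{-1}$ in \cite{GMML}, we strengthen it to $\mathbf v^\top\mathbf W^{-1}\mathbf v\le\|\mathbf v\|^4/l$, which implies it by the Cauchy--Schwarz inequality. We then minimize $d(\mathbf W,\mathbf W_0)$ over $X$ subject to
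\[
\ln\frac{\mathbf v^\top\mathbf W\mathbf v}{u}\le0\ \ \text{(similar pairs)},\qquad
\ln\frac{l\,\mathbf v^\top\mathbf W^{-1}\mathbf v}{\|\mathbf v\|^4}\le0\ \ \text{(dissimilar pairs)}.
\]

A unit-speed geodesic has the form $s\mapsto\mathbf W^{1/2}e^{s\mathbf S}\mathbf W^{1/2}$ with $\mathbf S$ symmetric and $\|\mathbf S\|_F=1$. Along it, each constraint function equals $\ln\sum_ic_ie^{s\alpha_i}$ with $c_i\ge0$ and $|\alpha_i|\le1$. It is therefore convex and $1$-Lipschitz. If the problem is feasible, Assumption 1 holds with $C=1$, whatever the scale of the data. Thus $\tilde O((R/\varepsilon)^{2/3})$ calls give objective error at most $\varepsilon$ and meet every pair condition up to a factor $e^\varepsilon$. The number of pairs enters this count only through logarithms.

\section{Conclusion}
For proximal steps on the Lagrangian, the optimal dimension-free deterministic rate over Hadamard spaces is $T^{-3/2}$ up to logarithms. In dimension $D$, $\tilde O(D^2)$ calls suffice at any nonpositive curvature. We do not know whether $D^2$ can be lowered to $D$.

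These results count exact calls. The constants in Theorem 1 are large, and we claim no running time for the auxiliary computations. Those computations include the integral that defines $b_B$ and, in Theorem 2, an enumeration that is exponential in $D$.

\section{Appendix}
Throughout we use the normalization $C=R=1$ of Section III.

\subsection{Proof of Theorem 1}
We begin with the gaps. For a block $B$ and an index $k$, let
\[
\Delta=\int g_k\,d\pi-|\pi|g_k(b).
\]
Jensen's inequality and the diameter bound give $0\le\Delta\le|\pi|\le Kan$. Also $\E\pi=\sum_{t\in B}a_t[x_t]$, and $a_Bg_k(b_B)\le\E(|\pi|g_k(b))$ by Jensen's inequality again. Hence
\begin{equation}\label{gap}
0\le\E\Delta\le J_k(B)\le a_B .
\end{equation}
So the counters are nondecreasing, and $J_k\le Han\le HN^2$. In particular, row $(k,2H)$ is always live. The coefficient of $f$ in $F$ is therefore positive, and each $\prox_{\eta F}(z)$ is a call of the form (\ref{call}).

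\medskip\noindent\textbf{Lemma 1}. If $\tau\ge f_*$, then $\tau$ is not rejected.

\emph{Proof.} We have $F(x_*)\le0$ at every step. At a move $F(x)>0$, and (F1) gives
\[
d^2(z,x_*)-d^2(x,x_*)\ge d^2(x,z)+2\eta F(x).
\]
If $\eta=Nr$, then $2\eta F(x)>Nr/(3an)\ge r^2/3$ by (\ref{an}).

Otherwise let $x^+=\prox_{2\eta F}(z)$, $\rho=d(x,z)$ and $\rho^+=d(x^+,z)$, so that $\rho\le r<\rho^+$. By (F1),
\begin{align*}
2\eta\big(F(x)-F(x^+)\big)&\le(\rho^+)^2-\rho^2-d^2(x,x^+),\\
4\eta\big(F(x^+)-F(x)\big)&\le\rho^2-(\rho^+)^2-d^2(x,x^+).
\end{align*}
Twice the first inequality plus the second gives $(\rho^+)^2-\rho^2\ge3d^2(x,x^+)\ge3(\rho^+-\rho)^2$. Thus $\rho\ge\rho^+/2>r/2$.

In both cases the move lowers $d^2(z,x_*)$ by at least $r^2/4=9/(4N)$. So there are at most $4N/9$ moves. \hfill$\square$

\medskip
Let $U$ be the matrix of all columns $u_t$, and let $W=3\kappa\diag(w)$, both taken at the end of Algorithm 1.

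\medskip\noindent\textbf{Lemma 2}. At the end of Algorithm 1, $\max_jy_j\le\Lambda$ and $\tr W\le n/10$. Moreover,
\begin{equation}\label{count}
\#\{t:a_t<a\}\le n/8+385\ln\det(I+U^\top WU).
\end{equation}

\emph{Proof.} After centering, $|q_s|\le1/2$ for $s\in A$. The optimality conditions in $q$ and $w$ then read
\begin{equation}\label{opt}
\langle\mu,u_s\rangle+2q_s=0\quad(s\in A),\qquad e^{2y_j}/w_j\le w_j\quad(j\in\mathcal I).
\end{equation}
The second implies $\|\mu\|_1\le\Phi$. An insertion has $\|c\|\le\sqrt\delta<1/2$, so all coefficients stay in $[-1,1]$.

An insertion replaces $y$ by $y+\xi$. The second derivative of $s\mapsto e^{2s-s^2}$ is at most $4e^{-1/2}$, so $e^{2s-s^2}\le1+2s+2s^2$ on $\R$. By (\ref{opt}), the $j$th term of $\Phi$ changes by
\[
\kappa w_j(e^{\xi_j^2}-1)+\kappa\frac{e^{2y_j}}{w_j}(e^{2\xi_j-\xi_j^2}-1)
\le\mu_j\xi_j+3\kappa w_j(e^{\xi_j^2}-1).
\]
The last sum in $\Phi$ changes by $2\sum_{s\in A}q_sc_s+\|c\|^2$. The terms linear in $c$ cancel by (\ref{opt}). Hence $\Phi$ increases by at most
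\[
2a_t\langle\mu,v\rangle+\Gamma(a_t)=2a_t\|\mu\|_1F(x_t)+\Gamma(a_t)\le\frac{\Phi}{3n}+\delta .
\]

Initially $\Phi=\delta n$. Minimization does not increase $\Phi$, and each removal from $A$ lowers it by at least $1/4$. By induction, after $t\le n$ insertions,
\[
\Phi+\tfrac14\#\{\text{removed cuts}\}\le\delta n+2\delta t\le3\delta n .
\]
So at most $12\delta n=n/8$ cuts are removed, and $\tr W\le3\Phi\le n/10$. Also $2\kappa e^{y_j}\le\Phi\le6\kappa|\mathcal I|$, which gives $y_j\le\Lambda$.

It remains to bound the size of the final active set $A$. Each $t\in A$ has $a_t<a$, so $\Gamma(a_t)=\delta$. Let $W_t$ be the value of $3\kappa\diag(w)$ just after $t$ was inserted. The minimizer $c$ in (\ref{Gamma}) satisfies $c_s+u_s^\top W_t\xi=0$ for every $s$ active at that time. It therefore also minimizes the convex quadratic $\|c\|^2+\xi^\top W_t\xi$, with $W_t$ held fixed. Since $se^s\ge e^s-1$, this minimum is at least $\delta$.

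Now $W\succeq W_t$, and every $s<t$ in the final set $A$ was active when $t$ was inserted. Dividing $c$ and $\xi$ by $2$, we obtain
\[
\min_c\Big\{\|c\|^2+\Big\|W^{1/2}\Big(u_t+\sum_{s\in A,\,s<t}c_su_s\Big)\Big\|^2\Big\}\ge\frac\delta4 .
\]
Let $\mathbf e_t$ denote the coordinate vectors. The last inequality says that each vector $(\mathbf e_t,W^{1/2}u_t)$, $t\in A$, has squared distance at least $1+\delta/4$ from the span of the earlier ones. Their Gram matrix is a principal submatrix of $I+U^\top WU\succeq I$, so its determinant is at most that of the whole matrix. Thus
\[
(1+\delta/4)^{|A|}\le\det(I+U^\top WU).
\]
Since $\ln(1+1/384)\ge1/385$, this proves (\ref{count}). \hfill$\square$

\medskip
The next lemma supplies the linear structure that $X$ lacks. It is essential that the vectors $Y_t$ do not depend on $k$.

\medskip\noindent\textbf{Lemma 3}. For each block $B$ there are a Hilbert space $\mathcal H$ and vectors $Y_t\in\mathcal H$, $t\in B$, with $\|Y_t\|^2\le5\ell^{-5}$ and the following property. For each $k$ there are $\psi\in\mathcal H$ with $\|\psi\|\le1$ and numbers $\nu_t$ such that
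\begin{equation}\label{split}
a_t\big(g_k(x_t)-g_k(x_{t'})\big)=\langle\psi,Y_t\rangle+\nu_t,\qquad
\sum_{t\in B}\nu_t^2\le\frac{12}{\ell^2}\Big(1+\frac{J_k(B)}\Lambda\Big)^2 .
\end{equation}

\emph{Proof.} Put $\theta=ar=\Lambda/K$. All cuts of an epoch are within $r$ of the same point $z$, so $d(x_t,x_{t'})\le2r$.

\emph{Step 1: a local inner product.} Fix $\beta$ with $\pi\ne0$. Changing $\zeta_t$ by $s$ transports mass $K\beta_{p(t)}a_t|s|/\ell$ over a distance at most $2r$. By (F2), $b$ moves by at most $2K\beta_{p(t)}\theta|s|/(\ell|\pi|)$. So $\zeta\mapsto b$ is Lipschitz, and (F4) applies.

Apply (F3) to the images of $\zeta$, $\zeta+su$, $\zeta+s(u+v)$ and $\zeta+sv$. Dividing by $s^2$ and letting $s\to0$ gives
\[
\|u+v\|_\zeta^2+\|u-v\|_\zeta^2\le2\|u\|_\zeta^2+2\|v\|_\zeta^2 .
\]
Replacing $u,v$ by $(u+v)/2,(u-v)/2$ gives the reverse inequality. The parallelogram law holds, so there is a matrix $S=S(\beta,\zeta)\succeq0$ with
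\[
\ell^2|\pi|^2\|u\|_\zeta^2=u^\top Su,\qquad \sqrt{S_{tt}}\le2K\beta_{p(t)}\theta .
\]
Its entries are almost everywhere limits of continuous functions, hence measurable. Set $S=0$ if $\pi=0$.

The function $\varphi=\ell|\pi|g_k(b)$ is Lipschitz in $\zeta$, hence differentiable almost everywhere. Since $g_k$ is $1$-Lipschitz, $|\langle\nabla\varphi,u\rangle|\le\|S^{1/2}u\|$ for all $u$. So $\nabla\varphi=S^{1/2}\psi$, where $\psi=(S^{1/2})^\dagger\nabla\varphi$ is measurable and has Euclidean norm at most $1$. Here $\dagger$ denotes the pseudoinverse.

\emph{Step 2: averaging.} Let $\omega_t=\frac32(1-\zeta_t^2)$, so that $\E\omega_t=1$ and $\E\omega_t^2=6/5$. Let $\mathcal H$ be the space of square-integrable functions of $(\beta,\zeta)$ with one real coordinate for each cut of $B$. Put $Y_t=\omega_tS^{1/2}\mathbf e_t$. Then $\|\psi\|\le1$ in $\mathcal H$, and
\[
\|Y_t\|^2\le\tfrac65\cdot4K\theta^2\le5\ell^{-5},\qquad
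\langle\psi,Y_t\rangle=\E(\omega_t\partial_t\varphi),\qquad
|\langle\psi,Y_t\rangle|\le2\theta,
\]
where $\partial_t=\partial/\partial\zeta_t$. From (\ref{pi}),
\[
\ell\,\partial_t\Delta=K\beta_{p(t)}a_t\big(g_k(x_t)-g_k(x_{t'})\big)-\partial_t\varphi .
\]
Multiply by $\omega_t$ and take expectations. Integration by parts in $\zeta_t$ gives $\E(\omega_t\partial_t\Delta)=3\E(\zeta_t\Delta)$. This proves the identity in (\ref{split}) with $\nu_t=3\ell\,\E(\zeta_t\Delta)$. The left side of that identity has absolute value at most $2\theta$, so $|\nu_t|\le4\theta$.

\emph{Step 3: the remainder.} When $\beta_{p(t)}=0$, the variable $\Delta$ does not depend on $\zeta_t$. Since also $\E(\beta_{p(t)}\zeta_t)=0$, we have
\[
\|\nu\|^2=3\ell\,\E\big(V(\Lambda+\Delta)\big),\qquad V=\sum_{t\in B}\nu_t\beta_{p(t)}\zeta_t .
\]
Put $Q=\Lambda+J_k(B)$ and $s=K/(2\ell Q)$. Then $s|\nu_t|\le2/\ell$, so the numbers $\chi_p=s^2\sum_{p(t)=p}\nu_t^2$ are at most $1$. We use $\E e^{x\zeta_t}\le e^{x^2/6}$ for real $x$, and $e^x-1\le2x$ for $x\in[0,1]$. Independence gives
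\[
\E e^{sV}\le\prod_p\Big(1+\frac{e^{\chi_p/6}-1}K\Big)\le\exp\Big(\frac{s^2\|\nu\|^2}{3K}\Big).
\]
The probability density $\varrho=(\Lambda+\Delta)/\E(\Lambda+\Delta)$ satisfies
\[
\varrho\le1+Kan/\Lambda=1+n/r\le N^2\ell\le e^\ell .
\]
By concavity of the logarithm,
\[
s\,\E(\varrho V)\le\ln\E(\varrho e^{sV})\le\ell+\frac{s^2\|\nu\|^2}{3K}.
\]
Finally $\E(\Lambda+\Delta)\le Q$ by (\ref{gap}). Therefore
\[
\|\nu\|^2\le3\ell Q\Big(\frac\ell s+\frac{s\|\nu\|^2}{3K}\Big)=\frac{6\ell^3Q^2}K+\frac12\|\nu\|^2 .
\]
With $K=\Lambda^2\ell^5$, this is the bound in (\ref{split}). \hfill$\square$

\medskip\noindent\textbf{Lemma 4}. $\ln\det(I+U^\top WU)\le4NH$.

\emph{Proof.} Fix a row $j=(k,i)$, and let $p_j\ge1$ be the last epoch in which it is live. The binary expansion of $p_j-1$ splits the earlier epochs into a family $\mathcal B_j$ of blocks, at most one of each length. These blocks ended before epoch $p_j$ began, so
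\begin{equation}\label{budget}
|\mathcal B_j|\le H,\qquad \sum_{B\in\mathcal B_j}J_k(B)\le2^{i+1}\Lambda H .
\end{equation}
We write $U=U_1+U_2+U_3$, with the following entries in position $(j,t)$.
\begin{itemize}
\item If $t\in B\in\mathcal B_j$, the three entries are $2^{-i}a_tg_k(x_{t'})$, $2^{-i}\langle\psi,Y_t\rangle$ and $2^{-i}\nu_t$, from Lemma 3 for $B$ and $k$.
\item If $p(t)=p_j$, they are $2^{-i}a_tg_k(x_{t'})$, $0$ and $2^{-i}a_t(g_k(x_t)-g_k(x_{t'}))$.
\item If $p(t)>p_j$, all three are zero.
\end{itemize}
Let $Z,Z_1,Z_2,Z_3$ be $W^{1/2}$ times $U,U_1,U_2,U_3$ respectively.

Every row of $U_1$ is a combination of the $N$ vectors $(a_t\mathbf 1_{p(t)=p})_t$. So $Z_1$ has rank at most $N$.

The matrix $Z_2$ is a sum of pieces, one for each block $B$, supported on the rows with $B\in\mathcal B_j$ and the columns $t\in B$. Each piece is a product of two Hilbert--Schmidt operators through $\mathcal H$. Its nuclear norm is at most
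\[
\Big(\sum_{j:B\in\mathcal B_j}W_{jj}\Big)^{1/2}\Big(\sum_{t\in B}\|Y_t\|^2\Big)^{1/2}.
\]
Blocks of the same length have disjoint row sets and disjoint column sets. Applying the Cauchy--Schwarz inequality for each of the $H$ lengths gives
\[
\|Z_2\|_*\le H\sqrt{n/10}\,\sqrt{5n\ell^{-5}}\le NH/10 .
\]

By (\ref{split}) and (\ref{budget}), row $j$ of $U_3$ has squared norm at most
\[
4^{-i}\frac{12}{\ell^2}(H+2^{i+1}H)^2+4\ell(ar)^2\le\frac{108H^2}{\ell^2}+\frac4{\ell^9}\le\frac H\ell .
\]
Hence $\|Z_3\|_F^2\le(H/\ell)\tr W\le NH/10$.

The entries of $U$ have absolute value at most $2a$, so $1+\|Z\|_F^2\le1+(an)^2\le N^3$. The $N$ largest singular values of $Z$ thus contribute at most $3NH$ to $\ln\det(I+Z^\top Z)$. For the others, Weyl's inequalities give
\[
\sigma_{N+2i}(Z)\le\sigma_{N+2i-1}(Z)\le\sigma_i(Z_2)+\sigma_i(Z_3)\qquad(i\ge1).
\]
For $x,x'\ge0$ we have
\[
\ln\big(1+(x+x')^2\big)\le\ln(1+2x^2)+\ln(1+2x'^2)\le\sqrt2\,x+2x'^2 .
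\]
So the remaining singular values contribute at most $3\|Z_2\|_*+4\|Z_3\|_F^2\le NH$. \hfill$\square$

\medskip\noindent\emph{Completion of the proof.} Suppose that $\tau$ is not rejected. At least $N/2$ epochs have $\ell$ cuts, so there are at least $n/2$ cuts. By Lemmas 2 and 4, at most $n/8+1540NH\le n/4$ of them have $a_t<a$. The others have $a_t=a$ and $q_t=0$. Each cut lies in $H$ blocks, so the measure that defines $\hat x$ has mass
\[
P=\sum_t(2+q_t)a_t\ge an/2 .
\]
Jensen's inequality gives, with the final value of $J_k$,
\[
Pg_k(\hat x)\le\sum_t(2+q_t)a_tg_k(x_t)-J_k/H .
\]
Let $i$ be the least index with $J_k\le2^{i+1}\Lambda H$. Row $(k,i)$ was live throughout, so the sum on the right equals $2^iy_{k,i}\le2^i\Lambda$. If $i\ge1$, then $J_k/H>2^i\Lambda$, and the right side is negative. If $i=0$, it is at most $\Lambda$. By (\ref{an}),
\[
g_k(\hat x)\le\frac{2\Lambda}{an}=\frac{6\Lambda^2\ell^4}{N^{3/2}}\qquad(k=0,\dots,m).
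\]

By Lemma 1, the first test of the full method returns a point, and $\tau_-\le f_*$ always holds. The output belongs to the final level $\tau_+$, and $\tau_+-\tau_-=2/N^2\le N^{-3/2}$. This proves the error bound.

Each of the $2H+1$ tests takes at most $n$ proximal steps, of $O(\log H)$ calls each, and evaluates fewer than $2N$ points $b_B$. The total is $O(NH^2\log H)$. \hfill$\square$

\subsection{Proof of Corollary 1}
Take the largest $N=2^H$ for which the bound on the number of calls is at most $T$. If there is none, $T$ is bounded by an absolute constant and we return $x_0$, which has error at most $1$. Otherwise
\[
H=O(\log T),\qquad N=\Omega\Big(\frac{T}{H^2\log H}\Big),\qquad \Lambda=O(\log(2m)\log H).
\]
Theorem 1 bounds the error by $O(\log^2(2m)H^7(\log H)^{7/2}T^{-3/2})$, which gives the stated rate.

Next, move from $\hat x$ towards $\bar x$ by the fraction $\varepsilon_T/(\varepsilon_T+\gamma)$ of the geodesic. The new point is feasible by convexity, and $f$ increases by at most $\varepsilon_T/\gamma$.

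For optimality we use \cite[Theorem 5.1]{KS} with $p=2$. It provides an absolute constant $c$ with the following property. Let $T'>c$, $D>cT'$ and $m>cT'^2\log T'$, and put
\[
\gamma'=\frac1{cT'\big(\sqrt{T'\log(mD)}+\log(mD)\big)} .
\]
Consider a deterministic method that makes $T'$ queries $(\lambda,x)\mapsto(\mathbf A^\top\lambda,\mathbf Ax)$. Then there is $\mathbf A\in\R^{m\times D}$, with rows of norm at most $1$, such that $\max_{\|x\|\le1}\min_k(\mathbf Ax)_k\ge\gamma'$, while the output $\hat x$ has $\min_k(\mathbf A\hat x)_k\le0$.

Let $X$ be the Euclidean unit ball, $f=0$ and $h_k(x)=\gamma'-(\mathbf Ax)_k$. Assumption 1 holds with $C=1$ and $R=2$. The point (\ref{call}) is the projection of $z+\eta\mathbf A^\top\lambda$ onto $X$, so two queries simulate one call. Take $T'=2T$, with $m$ and $D$ polynomial in $T$. The error is then at least $\gamma'=\Omega(T^{-3/2}/\sqrt{\log T})$. \hfill$\square$

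\subsection{Proof of Theorem 2}
We use two published results.
\begin{itemize}
\item Helly's theorem holds on a Hadamard manifold of dimension $D$: a finite family of convex sets has a common point if every subfamily of at most $D+1$ sets does \cite{Iv}.
\item The center of gravity method maximizes a continuous concave function of oscillation at most $V$ on a box in $\R^s$, to accuracy $\varepsilon'<V/2$, with $O(s\log(V/\varepsilon'))$ evaluations of its value and a supergradient \cite[Section 2.1]{Bu}.
\end{itemize}

\emph{The method.} Let $Q=\lceil2(D+1)/\varepsilon\rceil$. Let $\mathcal N$ be the list of functions $\langle\lambda,h\rangle$, where $\lambda$ is a probability vector with at most $D+1$ nonzero entries, all multiples of $1/Q$. Then $\log|\mathcal N|=O(D\log(mD/\varepsilon))$. Since $|h_k|\le2$, every convex combination of at most $D+1$ constraints is uniformly within $\varepsilon$ of a member of $\mathcal N$.

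Put $\tilde f=f+\frac\varepsilon2d^2(x_0,\cdot)$. For a finite sample $\mathcal S$ from $\mathcal N$, let $x_{\mathcal S}$ be the unique minimizer of $\tilde f$ subject to $\phi\le\varepsilon$ for all $\phi\in\mathcal S$. The point $x_*$ satisfies these conditions, so $f(x_{\mathcal S})\le f_*+\varepsilon/2$.

At first every member of $\mathcal N$ survives. In each round, draw $\mathcal S=(\phi_1,\dots,\phi_{2D})$ independently and uniformly from the survivors. Compute and store a point $x$ with $d(x,x_{\mathcal S})\le\varepsilon$. Delete every survivor with $\phi(x)\le2\varepsilon$. Stop when none is left.

\emph{Cost of a round.} For $\mu\succeq0$, let
\[
\Theta(\mu)=\min_{x\in X}\Big\{\tilde f(x)+\sum_i\mu_i(\phi_i(x)-\varepsilon)\Big\}.
\]
One call with $z=x_0$ and $\eta=1/\varepsilon$ gives the minimizer $x(\mu)$, the value $\Theta(\mu)$ and a supergradient.

The vectors that dominate $(\tilde f(x),(\phi_i(x)-\varepsilon)_i)$ for some $x\in X$ form a convex set, and $\phi_i(x_*)-\varepsilon\le-\varepsilon$. The usual separation argument under Slater's condition gives a maximizer $\mu_*$ with
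\[
\Theta(\mu_*)=\tilde f(x_{\mathcal S}),\qquad \varepsilon\|\mu_*\|_1\le\tilde f(x_*)-\tilde f(x_{\mathcal S})\le2 .
\]
On $[0,2/\varepsilon]^{2D}$ the oscillation of $\Theta$ is $O(D/\varepsilon)$. So $O(D\log(D/\varepsilon))$ calls find $\mu$ with $\Theta(\mu)\ge\tilde f(x_{\mathcal S})-\varepsilon^3/2$. By (F1),
\[
\tfrac\varepsilon2d^2(x(\mu),x_{\mathcal S})\le\tilde f(x_{\mathcal S})-\Theta(\mu)\le\varepsilon^3/2 .
\]
We may therefore take $x=x(\mu)$. Every stored point has $f(x)\le f_*+3\varepsilon/2$.

\emph{Number of rounds.} Add an independent draw $\phi_{2D+1}$ to $\mathcal S$, and call the result $\mathcal S'$. The convex sets $\{\tilde f<\tilde f(x_{\mathcal S'})\}$ and $\{\phi_i\le\varepsilon\}$, $i\le2D+1$, have no common point. By Helly's theorem, some subfamily of at most $D+1$ of them has none. This subfamily contains the first set, because $x_*$ lies in all the others. So at most $D$ draws already determine $x_{\mathcal S'}$, and deleting any other draw leaves the minimizer unchanged.

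If $\phi_{2D+1}(x_{\mathcal S})>\varepsilon$, then deleting the last draw changes the minimizer. By symmetry this has probability at most $D/(2D+1)<1/2$. Every survivor with $\phi(x_{\mathcal S})\le\varepsilon$ is deleted, since $\phi$ is $1$-Lipschitz. So each round at least halves the expected number of survivors. The probability of more than $s$ rounds is at most $2^{-s}|\mathcal N|$, and the expected number of rounds is $O(D\log(mD/\varepsilon))$.

\emph{The output.} Let $I$ be a nonempty set of at most $D+1$ constraint indices. Once no survivor is left, every convex combination of $(h_k)_{k\in I}$ is at most $3\varepsilon$ at some stored point. By the minimax theorem for matrices, there is a probability measure on the stored points under which every $h_k$, $k\in I$, has mean at most $3\varepsilon$. By (F2), its barycenter $b_I$ satisfies
\[
h_k(b_I)\le3\varepsilon\quad(k\in I),\qquad f(b_I)\le f_*+3\varepsilon/2 .
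\]
Let $X_k$ be the closed convex hull of $\{b_I:k\in I\}$. Any $D+1$ or fewer of these sets have a common point, namely the corresponding $b_I$. By Helly's theorem all of them contain some point $\hat x$, which we return. The sets $X_k$ are determined by the stored points and values, so no further call is needed. By convexity, $h_k\le3\varepsilon$ and $f\le f_*+3\varepsilon/2$ on $X_k$. Hence $\err(\hat x)\le3\varepsilon$. \hfill$\square$

\end{document}
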